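\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\MM}{\mathrm{MM}}

\title{A Short Analysis of Score Estimation\\ from Rankings of Random Subsets of Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an election with many candidates, one can save effort by letting every voter rank just $\ell$ of them, drawn at random. Bentert and Skowron described a class of positional scores that such ballots estimate without bias, and they bounded the probability of a relative error of $\epsilon$ or more. Their argument conditions on the number of voters who see a candidate and then needs a Chernoff bound for dependent variables. We give a short, self-contained proof in which the voters stay independent and the only tail inequality used is Markov's. Unbiasedness is proved for all real weights. The error bound is proved, with twice the original exponent, for non-negative, non-increasing weights and $\epsilon\le 1$. The original argument tacitly assumes the same sign condition and range, and we show that neither can simply be dropped. The same calculation gives their bound for the Minimax rule, for $\ell\ge2$ and $\epsilon\le1$.
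\end{abstract}

\section{Introduction}

Many voting rules compute a score for each of the $m$ candidates from the complete rankings of the $n$ voters. When $m$ is large, complete rankings are hard to obtain, and one has to settle for estimates of the scores. Bentert and Skowron~\cite{BS} study a natural estimate. Every voter ranks a random set of $\ell$ candidates and gives $\alpha_i$ points to the $i$-th best of them. The estimate $X_c$ for a candidate~$c$ is $n$ times the average number of points that $c$ gets on the ballots that contain it.

Their main theorem \cite[Theorem~1]{BS} says that the expected value of $X_c$ is the score $s$ of $c$ under an explicit positional scoring rule, and that
\begin{equation}\label{eq:original}
\prob\big(|X_c-s|\ge\epsilon s\big)\le 2\exp\left(-\frac{\epsilon^2\ell s}{6m\alpha_1}\right).
\end{equation}
Both claims are conditional on $c$ being ranked by some voter. The Chernoff bound behind~\eqref{eq:original} requires non-negative weights and $\epsilon\le1$, and we read the theorem with these assumptions.

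The difficulty is that $X_c/n$ is a ratio $T/N$ of two dependent quantities: the points of $c$ and the number of ballots containing $c$. In this paper we clear the denominator. The inequality $T/N\ge a$ becomes $T-aN\ge0$, and $T-aN$ is a sum of independent terms, one per voter. The first two moments of these terms are enough to finish the proof.

\subsection*{Our Contribution}

\begin{enumerate}
\item In Section~\ref{sec:scoring} we prove the theorem of Bentert and Skowron from first principles. We obtain the expected value for all real weights. For non-negative, non-increasing weights and $\epsilon\le1$, we obtain~\eqref{eq:original} with $3$ in place of $6$.
\item In the same section we treat $\epsilon>1$ for these weights. The exponent then becomes linear in $\epsilon$, which still gives~\eqref{eq:original} up to $\epsilon=2$. An example shows that~\eqref{eq:original} can fail when $\epsilon$ is large or a weight is negative.
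\item In Section~\ref{sec:minimax} we deduce their error bound for the Minimax rule \cite[Theorem~3]{BS}, for $\ell\ge2$ and $\epsilon\le1$, by a union bound.
\end{enumerate}

\subsection*{Related Work}

The algorithms, the scoring functions, and the count of subsets that opens our proof are due to Bentert and Skowron~\cite{BS}; our numbering and comments refer to the arXiv version of their paper. Their proof of~\eqref{eq:original} has three stages. It conditions on $N=x$, which makes the ballots dependent. It then argues informally that the resulting variables are negatively correlated, and cites a Chernoff bound for such variables. Finally, it averages over $x$. As printed, the last stage replaces a factor of the form $e^{-bx}$ by $e^{-b}e^{-x}$. This slip can be repaired with the moment generating function of the binomial distribution, and the second stage can be based on Hoeffding's comparison of sampling with and without replacement~\cite{Hoe}. The repaired proof still has three stages and still rests on a concentration theorem for dependent variables. Ours replaces the three stages by one application of Markov's inequality to a product of independent variables.

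Halpern, Hossain, and Tucker-Foltz~\cite{HHT} work in a model where a query returns the exact distribution of rankings of a set of $\ell$ candidates. They show that the scoring rules of Bentert and Skowron are the only ones computable there. Their Lemma~4 reproves the counting part of the theorem, but their model has no sampling error, so that lemma contains no analogue of~\eqref{eq:original}. We know of no later proof of~\eqref{eq:original}. Truncated ballots, the other subject of~\cite{BS}, are also studied by Ayadi, Ben Amor, and Lang~\cite{ABL}; we do not consider them.

The tools we use are classical. Turning a statement about a ratio into one about a linear combination is the idea behind Fieller's confidence intervals~\cite{Fie}. Ostrovsky and Sirota~\cite{OS}, for example, combine it with exponential moments to bound self-normalized sums. Bounding an exponential moment through the first two moments is the standard route to Bernstein-type inequalities~\cite{BLM}. Leaving one term out of a denominator is a common way to study the bias of a ratio (see, e.g., Kuzborskij et al.~\cite{KVGS}). What we add is the observation that these tools give the whole theorem directly, with no loss in the constants.

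\section{Preliminaries}

We fix a set $V$ of $n\ge1$ voters, a set $C$ of $m$ candidates, and an integer $\ell$ with $1\le\ell\le m$. Every voter $v$ has a strict ranking $\succ_v$ of $C$, and $\pos_v(c)$ is the place of $c$ in it, the best place being $1$. The rankings are arbitrary and are not random. We consider two kinds of scores.

\begin{description}
\item[Positional scores.] For $\lambda\colon\{1,\dots,m\}\to\mathbb{R}$, let $\score_\lambda(c)=\sum_{v\in V}\lambda(\pos_v(c))$.
\item[Minimax scores.] Let $\score_\MM(c,d)$ count the voters $v$ with $c\succ_v d$, and let $\score_\MM(c)=\min_{d\ne c}\score_\MM(c,d)$.
\end{description}

We need one elementary inequality: $e^x\le1+x+\frac34x^2$ for $x\le1$. Indeed, $e^x-1-x$ is at most $x^2/2$ for $x\le0$ by Taylor's theorem, and it is at most $x^2\sum_{j\ge2}1/j!=(e-2)x^2$ for $0\le x\le1$. Substituting $x=2z/3$ gives
\begin{equation}\label{eq:taylor}
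e^{2z/3}\le 1+\frac{2z+z^2}{3}\qquad\text{for all } z\le1.
\end{equation}

\section{Randomized Approach}

Each voter $v$ ranks a set $S_v$ of $\ell$ candidates. These sets are drawn uniformly and independently.

\subsection{Scoring Rules}\label{sec:scoring}

We recall the algorithm $\alpha$-\textsc{PSF-ALG} of~\cite{BS}, where $\alpha=(\alpha_1,\dots,\alpha_\ell)$. Fix a candidate $c$. If $c$ is the $i$-th best member of $S_v$ according to $v$, put $I_v=1$ and $Y_v=\alpha_i$. If $c\notin S_v$, put $I_v=Y_v=0$. The algorithm computes
\[
N=\sum_{v\in V}I_v,\qquad T=\sum_{v\in V}Y_v,\qquad\text{and, if } N\ge1,\qquad X_c=\frac{nT}{N}.
\]
It does so for every candidate and selects one with the largest estimate.

\begin{theorem}\label{thm:main}
Let $\alpha\in\mathbb{R}^\ell$, let $c\in C$, and let $s=\score_{\lambda_\alpha}(c)$, where
\[
\lambda_\alpha(p)=\frac{1}{\binom{m-1}{\ell-1}}\sum_{i=1}^{\ell}\alpha_i\binom{p-1}{i-1}\binom{m-p}{\ell-i}.
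\]
Then $\E(X_c\mid N\ge1)=s$. If moreover $\alpha_1\ge\dots\ge\alpha_\ell\ge0$ and $\alpha_1>0$, then for every $\epsilon\in(0,1]$,
\[
\prob\big(|X_c-s|\ge\epsilon s \;\big|\; N\ge1\big)\le2\exp\left(-\frac{\epsilon^2\ell s}{3m\alpha_1}\right).
\]
\end{theorem}

\begin{proof}
Put $q=\ell/m$ and $\mu=s/n$. The pairs $(I_v,Y_v)$ are independent, and $\E(I_v)=q$. Let $p=\pos_v(c)$. Of the $\binom{m-1}{\ell-1}$ possible sets $S_v$ containing $c$, exactly $\binom{p-1}{i-1}\binom{m-p}{\ell-i}$ have $i-1$ members above $c$ and $\ell-i$ below it. Hence $\E(Y_v)=q\lambda_\alpha(p)$, and summing over the voters gives
\begin{equation}\label{eq:means}
\E(T)=\mu\,\E(N)=qs.
\end{equation}

\emph{The expected value.} The variable $R_v=1/(1+\sum_{u\ne v}I_u)$ is independent of $(I_v,Y_v)$, and its mean $r$ is the same for all $v$. If $I_v=1$ then $R_v=1/N$, and if $I_v=0$ then $Y_v-\mu I_v=0$. So $\sum_vR_v(Y_v-\mu I_v)$ equals $T/N-\mu$ when $N\ge1$, and it vanishes when $N=0$. Its mean is $r\,\E(T-\mu N)=0$. Thus $\E(T/N\mid N\ge1)=\mu$, which is the first claim.

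\emph{The error bound.} Dividing $\alpha$ by $\alpha_1$ changes neither the event nor the bound, so let $\alpha_1=1$. Then $0\le Y_v\le I_v$, and $0\le\mu\le1$ by~\eqref{eq:means}. For $\delta\in\{\epsilon,-\epsilon\}$ define
\[
a=(1+\delta)\mu\qquad\text{and}\qquad Z_v=\delta\,(Y_v-aI_v).
\]
The variables $Z_v$ are independent. They are at most $1$, since $Z_v\le Y_v$ if $\delta>0$, and $Z_v\le a\le\mu$ if $\delta<0$. From $Y_v^2\le Y_v=Y_vI_v$ we get $(Y_v-aI_v)^2\le(1-2a)Y_v+a^2I_v$. Now~\eqref{eq:means} yields
\begin{equation}\label{eq:moments}
\sum_v\E(Z_v)=-\epsilon^2qs,\qquad
\sum_v\E(Z_v^2)\le\epsilon^2qs\,\big(1-a(1-\delta)\big)\le\epsilon^2qs.
\end{equation}
By Markov's inequality and independence, followed by~\eqref{eq:taylor}, the bound $1+x\le e^x$, and~\eqref{eq:moments},
\begin{equation}\label{eq:markov}
\prob\Big(\sum_vZ_v\ge0\Big)\le\prod_v\E\big(e^{2Z_v/3}\big)
\le\exp\Big(\sum_v\frac{2\E(Z_v)+\E(Z_v^2)}{3}\Big)\le e^{-\epsilon^2qs/3}.
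\end{equation}
For the two values of $\delta$ this reads
\begin{equation}\label{eq:tails}
\prob\big(T\ge(1+\epsilon)\mu N\big)\le e^{-\epsilon^2qs/3},\qquad
\prob\big(T\le(1-\epsilon)\mu N\big)\le e^{-\epsilon^2qs/3}.
\end{equation}
When $N\ge1$, the union of these two events is the event $|X_c-s|\ge\epsilon s$. When $N=0$, the union always occurs, so conditioning on $N\ge1$ cannot increase its probability.
\end{proof}

We now discuss the assumptions on $\epsilon$ and $\alpha$. First, the same calculation covers larger errors.

\begin{corollary}\label{cor:large}
If $\alpha_1\ge\dots\ge\alpha_\ell\ge0$, $\alpha_1>0$, and $\epsilon>1$, then
\[
\prob\big(|X_c-s|\ge\epsilon s\;\big|\;N\ge1\big)\le\exp\left(-\frac{\epsilon\ell s}{3m\alpha_1}\right).
\]
\end{corollary}

\begin{proof}
We may assume that $\alpha_1=1$ and $s>0$. Put $a=(1+\epsilon)\mu$. Since $X_c\ge0$, the error can occur only if $T\ge aN$. For $a>1$ this is impossible when $N\ge1$. For $a\le1$ take $Z_v=Y_v-aI_v\le1$. As in~\eqref{eq:moments}, we have $\sum_v\E(Z_v)=-\epsilon qs$ and $\sum_v\E(Z_v^2)\le qs\,(1+a(\epsilon-1))\le\epsilon qs$. The first two inequalities of~\eqref{eq:markov} give $\prob(T\ge aN)\le e^{-\epsilon qs/3}$, and we condition on $N\ge1$ as before.
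\end{proof}

Since $\epsilon/3\ge\epsilon^2/6$ for $0<\epsilon\le2$, inequality~\eqref{eq:original} holds for these weights up to $\epsilon=2$. The statement in~\cite{BS} mentions neither a range for $\epsilon$ nor the sign of the weights. The next example shows that some restriction on each is necessary.

\begin{example}\label{ex:limits}
Let $m=20$ and $\ell=2$. The voters form a group $A$ of size $k$ and a group $B$ of size $19k$, where $k$ is large. Let $F_A$ be the event that $N\ge1$ and only voters from $A$ rank $c$, and define $F_B$ likewise. Since $q=0.1$, we have
\[
\prob(F_A)\ge0.1\cdot0.9^{19k}\ge0.1\,e^{-2.1k},\qquad
\prob(F_B)\ge0.1\cdot0.9^{k}\ge0.1\,e^{-0.11k}.
\]
Conditioning on $N\ge1$ only increases these probabilities.
\begin{enumerate}
\item Let $\alpha=(1,0)$, and let $c$ be first for the voters in $A$ and last for those in $B$. Then $s=k$, while $X_c=20k$ on $F_A$. For $\epsilon=19$, inequality~\eqref{eq:original} would give $\prob(F_A)\le2e^{-6k}$, which is false.
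\item Let $\alpha=(1,-9)$, and let $c$ be last for the voters in $A$ and first for those in $B$. Then $s=10k$, while $X_c=20k$ on $F_B$. For $\epsilon=1$, inequality~\eqref{eq:original} would give $\prob(F_B)\le2e^{-k/6}$, which is false.
\end{enumerate}
\end{example}

The sentence that introduces~\eqref{eq:original} in \cite[Theorem~1]{BS} also gives the bound as $2\exp(-\epsilon^2\E(X_c)/3)$. This cannot be taken literally. In the first election of Example~\ref{ex:limits} we have $X_c=0$ on $F_B$, so $\epsilon=1$ would give $\prob(F_B)\le2e^{-k/3}$. Theorem~\ref{thm:main} shows that the expression becomes correct when $\E(X_c)$ is replaced by $\E(T)/\alpha_1=\ell s/(m\alpha_1)$.

\subsection{Minimax Rule}\label{sec:minimax}

The derivation of~\eqref{eq:tails} used only three facts: the pairs $(I_v,Y_v)$ are independent, they satisfy $I_v\in\{0,1\}$ and $0\le Y_v\le I_v$, and~\eqref{eq:means} holds. It therefore applies to pairwise comparisons as well.

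Fix a candidate $c$. For $d\ne c$, let $N_d$ count the voters $v$ with $c,d\in S_v$, and let $T_d$ count those among them with $c\succ_vd$. Algorithm~2 of~\cite{BS} estimates the Minimax score of $c$ by
\[
M_c=\min\{\,nT_d/N_d \;:\; d\ne c,\ N_d\ge1\,\}.
\]

\begin{theorem}\label{thm:minimax}
Let $\ell\ge2$, $\epsilon\in(0,1]$, and $s=\score_\MM(c)$. The probability that $M_c$ is undefined or satisfies $|M_c-s|\ge\epsilon s$ is at most
\[
m\exp\left(-\frac{\epsilon^2\ell(\ell-1)s}{3m(m-1)}\right)\le m\exp\left(-\frac{\epsilon^2\ell^2s}{6m^2}\right).
\]
\end{theorem}

\begin{proof}
A given pair of candidates lies in $S_v$ with probability $q=\frac{\ell(\ell-1)}{m(m-1)}\ge\frac{\ell^2}{2m^2}$. For $d\ne c$, put $s_d=\score_\MM(c,d)\ge s$ and $\mu_d=s_d/n$. Let $I_v$ indicate that $c,d\in S_v$, and let $Y_v$ indicate that in addition $c\succ_vd$. Then $\E(T_d)=\mu_d\,\E(N_d)=qs_d$, so~\eqref{eq:tails} holds for $T_d$, $N_d$, $\mu_d$, and $s_d$.

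Choose $d^*$ with $s_{d^*}=s$. By a union bound over $m$ events, with probability at least $1-me^{-\epsilon^2qs/3}$ we have
\[
T_d>(1-\epsilon)\mu_dN_d\ \text{ for all } d\ne c,\qquad\text{and}\qquad T_{d^*}<(1+\epsilon)\mu_{d^*}N_{d^*}.
\]
The first $m-1$ inequalities force every $N_d$ to be positive and give $M_c>(1-\epsilon)s$. The last one gives $M_c<(1+\epsilon)s$.
\end{proof}

\section{Conclusion}

We have reproved the guarantees of Bentert and Skowron for random partial rankings, under the assumptions that their argument uses: non-negative, non-increasing weights and $\epsilon\le1$. The dependence between ballots in that argument arises only from fixing the number of voters who rank a candidate. Clearing the denominator leaves the ballots independent, and one computation of two moments then handles both tails and both kinds of scores. We have not tried to optimize the constant in the exponent.

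\end{document}
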